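# Weak linear bilevel programming problems: small formulations can force large exact penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exact penalty parameter of a weak linear bilevel program can be made small by remodelling the follower without changing the leader's objective function. We require the penalty to be exact at every decision of the leader, and we measure it in units of the range of the follower's optimal value. For infinitely many $n$ we construct a convex objective function on $[0,1]^n$ that has a formulation with penalty 1 and a formulation of polynomial size. However, each of its formulations has size or penalty at least $2^{n^{\Omega(1)}}$. The proof also gives a lower bound of the same form for virtual extended formulations of the correlation polytope whose diameter is at most $2^{n^{c}}$, for a small constant $c>0$.

*Keywords:* Bilevel programming; Exact penalty; Extended formulations; Differences of convex functions

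## 1. Introduction

We deal with the weak linear bilevel program

$$(S):\quad \operatorname*{Min}_{x\in X^+}\ c^Tx+v(x),\qquad v(x)=\max_{y\in\mathcal M(x)}d_1^Ty,$$

where $X^+=[0,1]^n$ and $\mathcal M(x)$ is the solution set of

$$\mathcal P(x):\quad \operatorname*{Min}_{y\in Y(x)}\ d_2^Ty,\qquad Y(x)=\{y\in\mathbb R^m_+\mid Ax+By\le b\},\quad b\in\mathbb R^p .$$

Thus the leader pays for the least favourable optimal reply of the follower. Let $\varphi(x)$ be the optimal value of $\mathcal P(x)$.

Aboussoror and Mansouri [1], building on [2], penalize the follower's duality gap with a parameter $k$. This replaces $v$ by a function $v_k$, which equals $v$ when $k$ is large. The choice of such large constants has since been studied for a given lower level problem [3–5]. But the leader sees the lower level only through $v$, and many lower level problems give the same $v$. *Can one always find a lower level problem of moderate size whose penalty is nearly the least possible?*

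For a rapidly oscillating $v$, every formulation needs a large penalty. A convex $v$ presents no such obstacle. We show that the answer is negative even then (Theorem 3.2). For every $\alpha<1$ there are $\beta>0$ and, for infinitely many $n$, a convex $v$ with range $[0,1]$ such that:

- the least normalized penalty, over all formulations, is at most 1;
- a formulation of polynomial encoding length exists;
- every formulation with $m+p\le 2^{n^\beta}$ needs a normalized penalty of at least $2^{n^\alpha}$ to be exact on all of $X^+$.

The closest earlier work concerns *virtual extended formulations*. These were introduced by Hertrich and Loho [7], and represent a polytope $P$ through $P+Q=R$, with $Q$ and $R$ projections of polytopes with few facets. The classical lower bounds, such as [10], treat the case $Q=\{0\}$. Lower bounds for general $Q$ are left open in [7], where exponential bounds are obtained for monotone and input-convex neural networks. The worst case for polygons is determined in [8]. In the other direction, [9] derives small virtual formulations from efficient optimization, in particular for the perfect matching polytope. Our polynomial-size formulation is an instance of that phenomenon, although we prove it directly.

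Our contribution is the lower bound. We know of no earlier superpolynomial bound for an explicit polytope, even with $Q$ restricted to polynomial diameter. Corollary 3.1 gives one for the correlation polytope, with diameter allowed up to $2^{n^c}$ for a small $c>0$. Sets representable by bilevel programs without a size restriction are studied in [6].

The lower bound has two steps. First, a small linear program cannot imitate a certain convex quartic, and this costs it a factor $1+1/\mathrm{poly}$. Second, a dynamic programming recursion makes these factors multiply. The first step combines the factorization argument of Yannakakis [11] with hypercontractivity, as used for the semidefinite cone in [12,13]. It also uses a divergence computation in the spirit of Gromov's proof of the isoperimetric inequality.

Section 2 defines the strength of a penalty. Section 3 contains the construction and the main results. Section 4 gives an algorithm which supplies one ingredient of the construction.

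## 2. The exact penalty and its strength

A *formulation* of a function $v$ on $X^+$ is a real tuple $(A,B,b,d_1,d_2)$ that produces $v$ as above and satisfies the assumption of [1]:

$(H_1)$ The sets $Y(x)$, $x\in X^+$, are nonempty and lie in a common compact set.

Maximizing over the dual variables in the penalized problem of [1] gives

$$v_k(x)=k\varphi(x)-\min_{y\in Y(x)}(kd_2-d_1)^Ty. \tag{2.1}$$

We call $k\ge0$ *exact* if $v_k=v$ on $X^+$. This is the property considered in [1, Lemma 3.3]. Since $k$ can be changed at will by rescaling $d_2$, we use the invariant quantity

$$\kappa=k\Big(\max_{X^+}\varphi-\min_{X^+}\varphi\Big),$$

which we call the *strength* of $k$.

For a convex polyhedral function $g$, let $\operatorname{xc}(g)$ be the least number of inequalities in a linear system whose solution set projects onto the epigraph of $g$. Equations are not counted, and real coefficients are allowed. This number does not increase when we compose with an affine map or add an affine function. Nor does it increase when we pass to a directional derivative $g'(o;\cdot)$, because tangent cones of polyhedra commute with projections. For finite $g$, let $\operatorname{Lip}(g)$ be the largest $\ell_\infty$-norm of a subgradient. Put $x^0=\frac12\mathbf 1$.

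**Lemma 2.1.** *Let $k$ be exact, with strength $\kappa$, and let $g=k\varphi'(x^0;\cdot)$. Then $g-v'(x^0;\cdot)$ is convex, $\operatorname{xc}(g)\le m+p+1$ and $\operatorname{Lip}(g)\le2\kappa$.*

**Proof.** The minimum in (2.1) is convex in $x$, which gives the first claim. The epigraph of $\varphi$ is the projection of the system $y\ge 0$, $Ax+By\le b$, $d_2^Ty\le t$. Finally, apply the subgradient inequality for $k\varphi$ between $x^0$ and the centres of the facets of $X^+$. □

A *max-circuit* is a sequence of operations, each of which is a rational affine combination of inputs and earlier values, or the maximum of two of these. Its *length* is its binary encoding length.

**Lemma 2.2.** *A function computed on $X^+$ by a max-circuit has a rational formulation whose encoding length is polynomial in $n$ and the length of the circuit.*

**Proof.** As in [7], write every value as a difference $g-h$. For an affine combination, distribute the terms according to their signs. For a maximum, use

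$$\max(g-h,\ \tilde g-\tilde h)=\max(g+\tilde h,\ \tilde g+h)-(h+\tilde h). \tag{2.2}$$

All operations of the new circuit are nondecreasing in the earlier computed values.

Give the follower one variable for each operation, and require it to be at least the result of that operation applied to $x$ and the earlier variables. These are linear constraints. The true values are feasible, and by induction every feasible vector dominates them. They are bounded by some $M$ of polynomial encoding length, so we may restrict the variables to $[-M,M]$ and translate them by $M$.

If $g-h$ is the output, take $d_2^Ty=y_g+y_h$ and $d_1^Ty=y_g-y_h$. Every optimal reply gives $d_1^Ty=g(x)-h(x)$. □

## 3. Preliminaries and main results

Throughout, $s$ is a sufficiently large power of 16. In the construction, "polynomial" means polynomial in $s$. Set

$$N=s(s+1),\quad q=\lceil s^{1/10}\rceil,\quad \Delta=\Big\{a\in\mathbb R^N_+\ \Big|\ \sum_i a_i=1\Big\},\quad \mathcal H=\mathbf 1^\perp .$$

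The symbol $|\cdot|$ denotes the Euclidean norm, and $\mathbb E$ is expectation for the uniform distribution on $\Delta$.

Arrange the $N/2$ linear forms $N(a_{2i-1}-a_{2i})$ into a vector $w\in\mathbb R^s$ and an array $U=(U_{ij})_{1\le i<j\le s}$. Let $\hat U$ be the symmetric matrix with zero diagonal given by $U$. Define

$$\Phi(a)=\operatorname{tr}\left[\begin{pmatrix}s^{1/2}&w^T\\ w&s^{-1/4}\hat U\end{pmatrix}^{4}\right],\qquad \Psi(a)=\tfrac12|U|^2,\qquad W_{ij}(a)=\operatorname{sgn}(w_iw_j)\quad(i<j).$$

The function $\Phi$ is convex, being the fourth power of a Schatten norm of an affine map. The gradients of $\Phi$ and $\Psi$ lie in $\mathcal H$. Let $L\ge3N$ be a fixed integer power of $s$ that bounds, on $\Delta$, these two functions and the norms of their gradients and Hessians. Put $\varepsilon=L^{-3}$.

**Lemma 3.1.** *The following hold, with absolute constants.*

1. $\mathbb E\nabla\Phi=0$, $\ \mathbb E\langle a,\nabla\Phi\rangle=O(s^2)$, *and* $\mathbb E\langle a,\nabla\Psi\rangle\ge s^2/2$.
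2. $\mathbb EU=\mathbb EW=0$, *and* $\mathbb E[W_{ij}\nabla\Phi]=\gamma\nabla U_{ij}$ *for some $\gamma\ge4s^{1/4}$ independent of $i,j$.*
3. *If $f:\Delta\to[0,1]$ is measurable, then $|\mathbb E[fU]|$ and $|\mathbb E[fW]|$ are at most $Cq(\mathbb Ef)^{1-1/q}$.*

**Proof.** Generate $a$ by dividing $N$ independent standard exponential variables by their sum $\Sigma$. Then $\Sigma$ is independent of $a$, and $(\Sigma/N)(w,U)$ has independent Laplace coordinates with density $e^{-|t|}/2$. Consequently:

- the signs of the coordinates of $(w,U)$ are uniform, independent, and independent of the absolute values;
- absolute moments of products of linear forms in $(w,U)$ are at most the corresponding Laplace moments;
- $\mathbb EU_{ij}^2=2N/(N+1)$, and $\mathbb E|w_iw_j|=N/(N+1)$ for $i\ne j$.

Expanding the trace gives

$$\Phi=s^2+4s|w|^2+2|w|^4+4s^{1/4}w^T\hat Uw+4s^{-1/2}|\hat Uw|^2+s^{-1}\operatorname{tr}\hat U^4 .$$

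By sign symmetry, $\mathbb E\,w^T\hat Uw=0$, $\mathbb E|\hat Uw|^2=O(s^2)$ and $\mathbb E\operatorname{tr}\hat U^4=O(s^3)$. Every term is homogeneous of degree at most four and has mean $O(s^2)$. Euler's identity therefore gives $\mathbb E\langle a,\nabla\Phi\rangle=O(s^2)$. It also gives $\mathbb E\langle a,\nabla\Psi\rangle=\mathbb E|U|^2\ge s^2/2$.

The derivatives of $\Phi$ in $w$ are odd in $w$. The derivative in $U_{ij}$ is $8s^{1/4}w_iw_j$ plus terms that are odd in $U$. This proves the rest of (1), and proves (2) with $\gamma=8s^{1/4}N/(N+1)$.

For a unit vector $e$, the $L^q$-norm of $\langle e,U\rangle$ is $O(q)$, by the standard moment bound for sums of independent Laplace variables. The $L^q$-norm of $\langle e,W\rangle$ is at most $q-1$ by Bonami's inequality for quadratic polynomials in independent signs [16, Theorem 9.21]. Hölder's inequality now gives (3). □

We need a polyhedral version of $\Phi$ whose conjugate is easy to compute. For a finite set $\Gamma\subset\Delta$ containing the vertices of $\Delta$, and heights $\omega:\Gamma\to\mathbb R$, let $\bar\omega$ be the lower convex envelope on $\Delta$. Put

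$$\omega^*(z)=\max_{a\in\Gamma}\big(\langle a,z\rangle-\omega(a)\big).$$

**Proposition 3.1.** *There exist such a set $\Gamma$ and heights $\omega:\Gamma\to[0,2L]$ with the following properties.*

1. *The points and heights are dyadic, with polynomially many digits. A Boolean circuit of polynomial size recognizes $\Gamma$ and computes $\omega$.*
2. *We have $0\le\bar\omega-\Phi\le2\varepsilon^2$. The maximal regions on which $\bar\omega$ is affine form a triangulation $\mathcal T$ of $\Delta$, with simplices of diameter at most $\varepsilon$. If $z_T\in\mathcal H$ is the gradient of $\bar\omega$ on $T\in\mathcal T$, the maximizers in $\omega^*(z_T)$ are exactly the $N$ vertices of $T$.*
3. *A max-circuit of polynomial length computes $\omega^*$ on $\mathbb R^N$.*

The proof is in Section 4.

The subgradients of $\omega^*$ fill $\Delta$, and those at $z_T$ fill $T$. The next lemma says that a function given by a small linear program cannot keep these proportions.

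**Lemma 3.2.** *Let $g:\mathcal H\to\mathbb R$ be convex polyhedral, with $\operatorname{xc}(g)\le2^q$. Suppose that all its subgradients lie in one translate of $\lambda\Delta$, where $\lambda\ge0$. Then, for some $T\in\mathcal T$, the set $\partial g(z_T)$ lies in a translate of $(1-\varepsilon)\lambda T$.*

**Proof.** The case $\lambda=0$ is trivial. Adding $\mathbf 1/N$ to a subgradient does not change its action on $\mathcal H$, so we regard subgradients as points of the affine hull of $\Delta$. After scaling $g$ and adding a linear function, we may assume that $\lambda=1$ and that all subgradients lie in $\Delta$.

Let $\lambda_TT+b_T$ be the smallest homothet of $T$, with $\lambda_T\geq0$, that contains $\partial g(z_T)$. All its facet hyperplanes support $\partial g(z_T)$. Assume, for a contradiction, that $\lambda_T>1-\varepsilon$ for every $T$. Choose $\sigma_T\in\partial g(z_T)$, and for $a$ in the interior of $T$ put

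$$\sigma(a)=\sigma_T,\qquad \hat\sigma(a)=\lambda_Ta+b_T .$$

*Step 1: $\sigma$ acts on gradients almost as the identity does.* On a facet of $T$ with outer normal $\nu\in\mathcal H$, the trace of $\hat\sigma$ from $T$ satisfies

$$\langle\hat\sigma,\nu\rangle=\max_{\sigma'\in\partial g(z_T)}\langle\sigma',\nu\rangle .$$

If $T'$ is the neighbour across that facet, then $z_{T'}-z_T$ is a positive multiple of $\nu$. By monotonicity of $\partial g$, the jump of $\langle\hat\sigma,\nu\rangle$ from $T$ to $T'$ is nonnegative. If the facet lies on the boundary of $\Delta$, then $\langle\hat\sigma-a,\nu\rangle\le0$ there. Inside $T$, the field $\hat\sigma-a$ has divergence $(N-1)(\lambda_T-1)$.

Apply the divergence theorem on each simplex and sum. For every smooth $\chi$ we obtain

$$-\mathbb E\langle\hat\sigma-a,\nabla\chi\rangle=(N-1)\,\mathbb E[(\lambda_T-1)\chi]+\int\chi\,d\mu,$$

where $\mu$ is a nonnegative measure on the facets and does not depend on $\chi$.

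Taking $\chi=1$ shows that $\mathbb E\lambda_T\le1$, and that the signed measure on the right has total mass zero. Its negative part has mass at most $N\varepsilon$, so its total variation is at most $2N\varepsilon$. Moreover,

$$\mathbb E|\sigma-\hat\sigma|\le\mathbb E[\lambda_T\operatorname{diam}T]\le\varepsilon .$$

Hence

$$\big|\mathbb E\langle\sigma-a,\nabla\chi\rangle\big|\le3NL\varepsilon\le1\qquad\text{for }\chi\in\{\Phi,\Psi\}. \tag{3.1}$$

*Step 2: a nonnegative kernel.* Let $Z=\{z\in\mathcal H\mid\|z\|_\infty\le L\}$, which contains $\nabla\Phi(\Delta)$. Put

$$g_a(z)=g(z)-\langle\sigma(a),z\rangle,\qquad D(a,a')=g_a(\nabla\Phi(a'))-\min_Zg_a .$$

The function $g_a$ is 2-Lipschitz for $\|\cdot\|_\infty$, so $0\le D\le4L$.

The epigraph of $g$ over $Z$ is a projection of a system with at most $2^q+2N$ inequalities. By Farkas' lemma, the valid inequality $t-\langle\sigma_T,z\rangle-\min_Zg_a\ge0$ is a nonnegative combination of these and of $1\ge0$, modulo the equations. Evaluate the slacks at a measurably chosen lift of the point of the graph of $g$ above $\nabla\Phi(a')$. After dropping zero terms and normalizing, this gives

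$$D(a,a')=\sum_{i=1}^{I}c_if_i(a)h_i(a'),\qquad I\le2^q+2N+1, \tag{3.2}$$

with $f_i,h_i\ge0$, $\sup f_i=\sup h_i=1$ and $0\le c_i\le4L$.

Let $a$ and $a'$ be independent. We claim that

$$\mathbb ED(a,a')=O(s^2). \tag{3.3}$$

Since $\mathbb E\nabla\Phi=0$, we have

$$\mathbb ED(a,a')=\mathbb ED(a,a)+\mathbb E\langle\sigma,\nabla\Phi\rangle .$$

The last term is $O(s^2)$ by (3.1) and Lemma 3.1.

For the diagonal term, suppose that $a\in T$ has all coordinates at least $\varepsilon$. For a unit vector $e\in\mathcal H$,

$$\varepsilon\langle z_T,e\rangle\le\bar\omega(a+\varepsilon e)-\bar\omega(a)\le\varepsilon\langle\nabla\Phi(a),e\rangle+(L/2+2)\varepsilon^2 .$$

Thus $|z_T-\nabla\Phi(a)|\le L\varepsilon$. As $z_T$ minimizes $g_a$ on $\mathcal H$, we get $D(a,a)\le2L\varepsilon$. The remaining points $a$ have probability at most $N^2\varepsilon$. Therefore

$$\mathbb ED(a,a)\le2L\varepsilon+4LN^2\varepsilon\le1,$$

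which proves (3.3).

*Step 3: two estimates of one correlation.* Put

$$J=\mathbb E\big[D(a,a')\langle U(a),W(a')\rangle\big].$$

The terms of $D$ that depend on only one argument contribute nothing, because $\mathbb EU=\mathbb EW=0$. The remaining term is $-\langle\sigma(a),\nabla\Phi(a')\rangle$. By Lemma 3.1 and (3.1),

$$-J=\gamma\,\mathbb E\langle\sigma,\nabla\Psi\rangle\ge4s^{1/4}(s^2/2-1)\ge s^{9/4}.$$

On the other hand, (3.2), Lemma 3.1(3) and Hölder's inequality give

$$|J|\le C^2q^2\sum_ic_i(\mathbb Ef_i\,\mathbb Eh_i)^{1-1/q}\le C^2q^2(4LI)^{1/q}(\mathbb ED)^{1-1/q}.$$

Since $(4LI)^{1/q}=O(1)$, this is $O(q^2s^2)=O(s^{11/5})$. The two estimates are incompatible for large $s$. □

We now make the loss accumulate. For $z\in\mathbb R^N$ and $\tau\in\mathbb R$, put $\tau_+=\max(\tau,0)$ and

$$\mathcal B(z,\tau)=\max_{a\in\Gamma}\Big[\langle a,z\rangle+\tau_+\Big(1-\frac{\omega(a)}{2L}\Big)\Big].$$

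In particular, $\mathcal B(z,2L)=2L+\omega^*(z)$. Define $G_0(z)=\max_iz_i$, and for $j\ge1$,

$$G_j(z;\xi_j,\dots,\xi_1)=G_{j-1}\Big(\big(\mathcal B(z+\eta^i,\tau)\big)_{i=1}^N;\ \xi_{j-1},\dots,\xi_1\Big),$$

where $\xi_j=(\tau,\eta^1,\dots,\eta^N)\in\mathbb R\times(\mathbb R^N)^N$.

By induction, $G_j$ is convex, polyhedral, positively homogeneous and nondecreasing in $z$. Adding $t\mathbf 1$ to $z$ adds $t$ to its value. The function $G_\ell$ has $n=N+\ell(N^2+1)$ variables.

Unfolding the recursion shows that $G_\ell$ is the value of a Markov decision problem with $N$ states and $\ell$ stages. It is a maximum of linear forms, one for each *policy*. A policy consists of an initial state, a transition law in $\Gamma$ for each state and stage, and a choice of $0$ or $\tau$ in place of $\tau_+$ at each stage. The coefficients of these forms are probabilities or expectations of $1-\omega/(2L)$. They are therefore dyadic numbers in $[0,1]$, and the coefficients of $z$ sum to one.

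**Theorem 3.1.** *Let $g:\mathbb R^n\to\mathbb R$ be convex polyhedral. If $g-G_\ell$ is convex and $\operatorname{xc}(g)\le2^q$, then*

$$\operatorname{Lip}(g)\ge \frac{e^{\varepsilon\ell}}{2N}.$$

**Proof.** Say that $(j,\lambda)$ is *attainable* if there is a finite convex polyhedral function $g$ on $\mathcal H\times\mathbb R^{j(N^2+1)}$ such that:

- $g-G_j$ is convex;
- $\operatorname{xc}(g)\le2^q$;
- the $z$-components of all subgradients of $g$ lie in one translate of $\lambda\Delta$.

Restrict the given function to $z\in\mathcal H$. The $z$-components of its subgradients then have all coordinates at least $-2\operatorname{Lip}(g)$. So $(\ell,2N\operatorname{Lip}(g))$ is attainable.

If $(0,\lambda)$ is attained by some $g$, then $\partial g(0)$ contains a translate of $\partial G_0(0)$, which is a translate of $\Delta$. Hence $\lambda\ge1$. It is therefore enough to show that, for $j\ge1$, attainability of $(j,\lambda)$ implies that of $(j-1,(1-\varepsilon)\lambda)$.

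Let $g$ attain $(j,\lambda)$, and write $\Xi=(\xi_{j-1},\dots,\xi_1)$. Apply Lemma 3.2 to

$$g_0(z)=g\big(z;(2L,0,\dots,0),0\big).$$

We obtain $T\in\mathcal T$ such that $\partial g_0(z_T)$ lies in a translate of $(1-\varepsilon)\lambda T$.

Let $M$ be the matrix whose columns are the vertices $a^1,\dots,a^N$ of $T$. It is invertible, with $M\Delta=T$ and $M\mathcal H=\mathcal H$. Choose $\theta^i$ such that $\langle a^i,\theta^i\rangle=0$ and $\langle a^{i'},\theta^i\rangle=-1$ for $i'\ne i$. Put

$$o_t=\big(z_T;(2L,t\theta^1,\dots,t\theta^N),0\big).$$

Fix $t>0$ so small that $\partial g(o_t)\subset\partial g(o_0)$, and that $a^i$ is the only maximizer in $\omega^*(z_T+t\theta^i)$ for each $i$. The first requirement can be met because $g$ is polyhedral, and the second by Proposition 3.1(2).

For small $y\in\mathcal H$ we then have

$$\big(\mathcal B(z_T+y+t\theta^i,2L)\big)_{i=1}^N=\mathcal B(z_T,2L)\,\mathbf 1+M^Ty .$$

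By homogeneity of $G_{j-1}$, it follows that

$$G_j'\big(o_t;(y;0,\Xi)\big)=G_{j-1}(M^Ty;\Xi). \tag{3.4}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H$. The map $y\mapsto\Pi M^Ty$ on $\mathcal H$ is the adjoint of $M|_{\mathcal H}$, so it is invertible. Define

$$\tilde g(\Pi M^Ty;\Xi)=g'\big(o_t;(y;0,\Xi)\big).$$

Then $\operatorname{xc}(\tilde g)\le2^q$. Replacing $M^Ty$ by $\Pi M^Ty$ in (3.4) changes the right side only by a linear function. Since the directional derivative of the convex function $g-G_j$ is convex, $\tilde g-G_{j-1}$ is convex.

Finally, let $\sigma$ be the $z$-component of a subgradient of $\tilde g$. Then $M\sigma$ is the $z$-component of an element of $\partial g(o_t)\subset\partial g(o_0)$, and so $M\sigma\in\partial g_0(z_T)$. All such $\sigma$ therefore lie in one translate of $(1-\varepsilon)\lambda M^{-1}T=(1-\varepsilon)\lambda\Delta$. □

We can now answer the question of the introduction.

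**Theorem 3.2.** *For every $\alpha\in(0,1)$ there is $\beta>0$ such that, for infinitely many $n$, some convex piecewise affine function $v$ on $[0,1]^n$, with range $[0,1]$, has the following properties.*

1. *It has a formulation with an exact penalty of strength 1.*
2. *It has a rational formulation of encoding length polynomial in $n$.*
3. *In every formulation with $m+p\le2^{n^\beta}$, every exact penalty has strength at least $2^{n^\alpha}$.*

**Proof.** Write $\varepsilon=s^{-c_0}$, and take $\ell=s^{c_1}$ with an integer $c_1$ such that $c_1-c_0>\alpha(c_1+5)$. Then $n\le s^{c_1+5}$. Put

$$\rho=G_\ell(x^0)-G_\ell(-x^0),\qquad v(x)=\frac{G_\ell(x-x^0)-G_\ell(-x^0)}{\rho}.$$

The description of the coefficients of $G_\ell$ shows that $1\le\rho\le n$ and that $v$ has range $[0,1]$.

(1) Use one variable $y\in[0,1]$, bounded below by all the affine pieces of $v$, and take $d_1=d_2=1$. Then $\varphi=v$, and $k=1$ is exact by (2.1).

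(2) Take the circuit for $\omega^*$ from Proposition 3.1, and multiply each additive constant by $\tau_+/(2L)$. The new circuit computes $\mathcal B(z,\tau)-\tau_+$. This follows from homogeneity when $\tau>0$, and from continuity when $\tau_+=0$. Thus $G_\ell$ and $v$ have max-circuits of polynomial length, and Lemma 2.2 applies.

(3) Take $\beta=1/(11(c_1+5))$, so that $m+p+1\le2^q$. We have $\rho\,v'(x^0;\cdot)=G_\ell$. Apply Theorem 3.1 to $\rho$ times the function of Lemma 2.1. This gives

$$\kappa\ge\frac{e^{\varepsilon\ell}}{4nN}\ge2^{n^\alpha}$$

for large $s$. □

The heights $\omega$ come from a probabilistic argument, but the lower bound passes to an explicit function. Let

$$\mathrm{COR}_r=\operatorname{conv}\{bb^T\mid b\in\{0,1\}^r\},\qquad \mathcal Q_r(C)=\max_{b\in\{0,1\}^r}b^TCb .$$

**Corollary 3.1.** *There is $\beta>0$ such that the following hold for all large $r$.*

1. *If $Q$ and $R$ are polytopes with $\mathrm{COR}_r+Q=R$, then the extension complexity of $R$ or the $\ell_\infty$-diameter of $Q$ is at least $2^{r^\beta}$.*
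2. *Suppose that a ReLU network computes $\mathcal Q_r(C)$ exactly for all real $C$. Let it have $S$ nodes, inputs included, depth $D$, and real weights of arbitrary signs and absolute value at most $W\ge1$. Then $D\log_2(SW)\ge r^\beta$.*

**Proof.** We use the universality of $\mathrm{COR}_r$; compare [18]. Take $\ell=s/\varepsilon$. By Proposition 3.1(1), a Boolean circuit of polynomial size maps bit strings onto the coefficient vectors of the policies of $G_\ell$. Invalid strings are sent to one fixed such vector. Use AND and NOT gates, and choose $s\ge r^{\Omega(1)}$ so that the circuit has at most $r$ inputs and gates, with distinct output gates.

Assign a binary variable to each input and gate. The polynomials

$$b_1b_2-2b_1b_3-2b_2b_3+3b_3,\qquad (b_1+b_2-1)^2$$

are nonnegative on binary vectors. They vanish exactly when $b_3=b_1b_2$ and $b_2=1-b_1$, respectively. Summing them over the gates and using $b_i^2=b_i$, we find a matrix $C_0$ such that the maximizers in $\mathcal Q_r(C_0)$ are exactly the correct computations.

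Let $C(x)$ be diagonal, with entry $2^{-j}x_i$ at the output gate carrying the digit of weight $2^{-j}$ of the $i$th coefficient, and zero elsewhere. Then

$$\mathcal Q_r'(C_0;C(x))=G_\ell(x),\qquad \|C(x)\|_1\le2\|x\|_1,$$

where the matrix norm is entrywise. Suppose that $g$ is finite, convex and polyhedral, and that $g-\mathcal Q_r$ is convex. Theorem 3.1, applied to $x\mapsto g'(C_0;C(x))$, gives

$$\max\{\operatorname{xc}(g),\operatorname{Lip}(g)\}\ge2^{r^{\Omega(1)}}. \tag{3.5}$$

For (1), translate $R$ and $Q$ so that $0\in R$, and let $g$ be the support function of $R$. By linear programming duality, $\operatorname{xc}(g)$ exceeds the extension complexity of $R$ by at most one. Also $\operatorname{Lip}(g)\le1+\operatorname{diam}_\infty Q$.

For (2), the splitting in the proof of Lemma 2.2 gives $\mathcal Q_r=g-h$ with $g,h$ convex and $\operatorname{xc}(g)=O(S)$. Each layer multiplies the bound on the Lipschitz constants of both parts by at most $SW$, so $\operatorname{Lip}(g)\le(SW)^D$.

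In both cases (3.5) concludes the proof. □

## 4. The algorithm

It remains to prove Proposition 3.1. We use a grid whose mesh decreases quickly from one coordinate to the next, so that coordinates can be rounded successively, as in Babai's method [14]. A random perturbation limits the number of near ties.

Put

$$\delta=2^{-s^3},\qquad \Gamma=\{a\in\Delta\mid a_i\in\delta^i\mathbb Z\text{ for all }i\}.$$

A *prefix* of length $i$ is the vector $a_{\le i}$ of the first $i$ coordinates of some $a\in\Gamma$. Given numbers $\zeta(u)\in[0,1)$ indexed by the nonempty prefixes, define

$$\omega(a)=\Phi(a)+\varepsilon^2|a|^2+\sum_{i=1}^N\delta^{2i}\zeta(a_{\le i})\in[0,2L].$$

Fix $z\in\mathbb R^N$. For a prefix $u$ of length $i$, put

$$V(u)=\max\{\langle a,z\rangle-\Phi(a)-\varepsilon^2|a|^2\mid a\in\Delta,\ a_{\le i}=u\},$$

and let $a(u)$ be the unique maximizer. Set

$$\hat V(u)=V(u)-\sum_{j\le i}\delta^{2j}\zeta(u_{\le j}),\qquad e_i=10L\delta^{2i+2}.$$

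**Lemma 4.1.** *The maximum of $\langle a,z\rangle-\omega(a)$ over the points of $\Gamma$ with prefix $u$ lies in $[\hat V(u)-e_i,\hat V(u)]$.*

**Proof.** The upper bound is clear. Let $j$ be the last index in the support of $a(u)$. If $j\le i$, then $a(u)\in\Gamma$. Otherwise, round coordinates $i+1,\dots,j-1$ down to their grids and add the removed mass to coordinate $j$.

In both cases we get a point of $\Gamma$ with prefix $u$, within distance $4\delta^{i+1}$ of $a(u)$, whose support is contained in that of $a(u)$. By optimality of $a(u)$, the first-order change in the objective defining $V(u)$ is zero. The second-order loss is at most $8(L+2\varepsilon^2)\delta^{2i+2}$. The remaining perturbations sum to at most $2\delta^{2i+2}$. □

Call a prefix $u$ of length $i$ *live* if $\hat V(u)\ge\omega^*(z)-3e_i$. By Lemma 4.1, every prefix of length $i$ satisfies $\hat V(u)\le\omega^*(z)+e_i$.

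The value $\hat V$ does not increase when a prefix is extended. Hence, for a live $u$ and $1\le j\le i$,

$$V(u_{\le j-1})-V(u_{\le j})\le4e_{j-1}.$$

Strong concavity then gives

$$|u_j-a(u_{\le j-1})_j|\le\theta\delta^j,\qquad \theta=\lceil\sqrt{40L}/\varepsilon\rceil. \tag{4.1}$$

Condition (4.1) does not involve $\zeta$. At most $(2\theta+1)^N\le1/\delta$ prefixes of a given length satisfy it for all $j$.

Put

$$R_0=4L\delta^{-N},\qquad \delta_0=\delta^{2N+2},\qquad \mathcal Z=[-R_0,0]^N\cap\delta_0\mathbb Z^N .$$

**Lemma 4.2.** *There are a polynomially bounded $K$ and dyadic numbers $\zeta(u)$, computed by a Boolean circuit of polynomial size, such that:*

1. *for each $z\in\mathcal Z$, at most $K$ prefixes of each length are live;*
2. *each lower facet of $\operatorname{conv}\{(a,\omega(a))\mid a\in\Gamma\}$ contains exactly $N$ of these points.*

**Proof.** The quantities $\log|\Gamma|$ and $\log|\mathcal Z|$ are polynomially bounded. Choose a polynomially bounded $K\ge N$ with $2^K>4N|\mathcal Z|/\delta$. Choose a power of two $\Omega$, of polynomial bit length, that exceeds $\delta^{-2}+4|\Gamma|^{N+1}$ and allows the prefixes to be encoded efficiently as distinct elements of $\mathbb F_\Omega$.

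Evaluate a uniformly random polynomial of degree less than $(K+1)N$ at these elements, and read its values as numbers in $\{0,1/\Omega,\dots,1-1/\Omega\}$. The resulting $\zeta(u)$ are uniform and $(K+1)N$-wise independent. For each fixed polynomial, they are computed by a circuit of polynomial size.

Fix $z$, a length $i\ge1$, and $K+1$ distinct prefixes of that length satisfying (4.1). If all are live, their values $\hat V$ lie within $4e_i$ of the first one's value. Condition on $\zeta$ at all their proper truncations and at the first prefix. The event then has probability at most $(81L\delta^2)^K$. A union bound shows that (1) fails with probability at most

$$N|\mathcal Z|\,\delta^{-K-1}(81L\delta^2)^K\le N|\mathcal Z|\,\delta^{-1}2^{-K}<\tfrac14 .$$

Now take $N$ affinely independent points of $\Gamma$ and one further point $a$. Given all the other perturbations involved, at most one value of $\zeta(a)$ puts the $N+1$ lifted points on a common nonvertical hyperplane. So (2) fails with probability at most $|\Gamma|^{N+1}/\Omega<\frac14$. □

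Fix such a $\zeta$. The following algorithm takes $z\in\mathcal Z$ as input.

**Initialization.** Let $\mathcal L_0$ consist of the empty prefix.

**Iteration** $i=1,\dots,N$.

1. For each $u\in\mathcal L_{i-1}$, compute $a(u)_i$ to within $\delta^i$. List all prefixes $(u,t)$ with $t$ within $(\theta+1)\delta^i$ of the computed number.
2. Compute $\hat V$ to within $e_i$ for each listed prefix.
3. Let $\mathcal L_i$ consist of the $K$ listed prefixes with the largest computed values, or all of them if there are fewer.

**Output.** The list $\mathcal L_N\subset\Gamma$.

Steps 1 and 2 maximize a strongly concave quartic over a simplex, to polynomially many digits. This takes polynomial time by the ellipsoid method [17]. Hence a Boolean circuit of polynomial size performs the algorithm.

**Lemma 4.3.** *The output contains every $a\in\Gamma$ with $\langle a,z\rangle-\omega(a)\ge\omega^*(z)-e_N$.*

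**Proof.** Every prefix of such a point satisfies $\hat V(a_{\le i})\ge\omega^*(z)-e_N$, and so is live. If $a_{\le i-1}\in\mathcal L_{i-1}$, then $a_{\le i}$ is listed, by (4.1). Any prefix whose computed value is at least that of $a_{\le i}$ has $\hat V\ge\omega^*(z)-e_N-2e_i$, so it is live too. There are at most $K$ live prefixes, and therefore $a_{\le i}$ is retained. □

**Proof of Proposition 3.1.** Part (1) follows from Lemma 4.2, since $\Phi$ has dyadic coefficients and $\varepsilon$ is dyadic.

For (2), the triangulation and the description of the maximizers come from Lemma 4.2(2). Lemma 4.1 for the empty prefix gives $V(\emptyset)-e_0\le\omega^*(z)\le V(\emptyset)$ for every $z$. Taking conjugates,

$$0\le\bar\omega(a)-\Phi(a)-\varepsilon^2|a|^2\le e_0\le\varepsilon^2 .$$

By strong concavity, every maximizer in $\omega^*(z)$ lies within $\sqrt{e_0}/\varepsilon\le\varepsilon/2$ of $a(\emptyset)$. This bounds the diameters.

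For (3), subtract $\max_iz_i$ from all coordinates and add it back at the end. We may thus assume $\max_iz_i=0$, so that $\omega^*(z)\ge-2L$. If $z_i\le-R_0$, every $a\in\Gamma$ with $a_i>0$ has $\langle a,z\rangle-\omega(a)\le-4L$. Hence replacing each $z_i$ by $\max(z_i,-R_0)$ does not change $\omega^*$. We may therefore assume $z\in[-R_0,0]^N$.

We now round $z$ in several ways and take a median, a device also used in [15]. Put $\vartheta=1/(2N+1)$. For $t=0,\dots,2N$, form

$$y_i=\frac{z_i+R_0}{\delta_0}+t\vartheta .$$

Extract the binary digits of $\lfloor y_i\rfloor$, starting with the highest, by the operations

$$\mathrm{digit}=\min\Big\{1,\ \max\Big\{0,\ 1+\frac{y_i-2^j}{\vartheta}\Big\}\Big\},\qquad y_i\leftarrow y_i-2^j\,\mathrm{digit}.$$

All digits are correct unless the fractional part of $y_i$ exceeds $1-\vartheta$. For each $i$, this happens for at most one $t$. Thus at least $N+1$ values of $t$ give the correct digits in every coordinate.

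For such a $t$ we obtain a point $\hat z\in\mathcal Z$ with $\|\hat z-z\|_\infty\le\delta_0$. Simulate the algorithm on $\hat z$, using minimum for AND and $1-b$ for NOT. Since $2\delta_0\le e_N$, Lemma 4.3 shows that the output contains a maximizer in $\omega^*(z)$. Pad the output to a fixed length by repeating an entry.

The product of a digit $b$ and $z_i$ equals $\max(z_i,-R_0b)$. We can therefore compute $\langle a,z\rangle-\omega(a)$ for each output point $a$, and take the maximum. The result is $\omega^*(z)$ for at least $N+1$ of the $2N+1$ values of $t$. Their median is then $\omega^*(z)$, and a sorting network computes it with minima and maxima. □

**Remark 4.1.** Two restrictions should be kept in mind. Theorem 3.2 concerns penalties that reproduce $v$ on all of $X^+$, and it gives no bound for a penalty that only preserves the optimal solutions for one cost vector $c$. Corollary 3.1 gives no lower bound on the size of virtual formulations of unrestricted diameter. For the functions $G_\ell$, Theorem 3.2(2) shows that a restriction of this kind is necessary.
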